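# On the Exact Evaluation of the Break-even Value for $n$ Plays of a Bernoulli One-armed Bandit

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper concerns the case of the 'Two-armed Bandit' in which one arm is known. A machine has an $X$ arm and a $Y$ arm, each paying one unit or nothing. The $Y$ arm pays with known probability $q$. The $X$ arm pays with probability $p$, for which the player has only an a priori distribution $F$. There are $n$ plays, and the expected total is to be maximized.

Bradt and Karlin [3], in a report later published with Johnson [4], showed that $X$ is an optimal first choice exactly when $q\le Q(n,F)$. Their main result [3, Theorem 4.1] is the formula

$$Q(n,F)=\max_K \frac{E_K[S_x]}{E_K[N_x]}. \tag{1.1}$$

Here $K$ runs over rules for abandoning $X$, while $N_x$ and $S_x$ count the plays and the successes on $X$. The value $Q(n,F)$, now also called the finite-horizon Gittins index, depends on $F$ only through the moments $\mu_i=\int p^i\,dF$, $1\le i\le n$. The authors observed that for $n=3$ either of two terms can be the largest, and they stated without proof that (1.1) admits no essential simplification.

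Berry and Fristedt [2] extended (1.1) to weighted sums with 'regular' weights, but the maximum remained to be evaluated. The usual method is to bisect on $q$. This gives an approximation, and each trial value costs a backward induction of order $n^2$ operations. Megiddo's general method for ratios [9], applied to that induction, gives the exact value in order $n^3$ operations. Niño-Mora [11] gave an exact algorithm which, for beta priors, produces the table of all values needed up to horizon $n$ in $O(n^6)$ operations. We know of no earlier subquadratic bound for a single exact value.

We prove two results, for arbitrary priors and for any $n\ge 2$ positive regular weights, including the equal weights of (1.1).

- **The maximum can be found in nearly linear time.** From the moments and the weights, a deterministic procedure finds $Q$ exactly, together with a maximizing rule, in $O(n\log^7 n)$ arithmetic operations and comparisons. For moments with a common denominator of $B$ bits and integer weights of at most $B$ bits, it takes $nB(\log nB)^{O(1)}$ bit operations.
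- **The formula needs exactly $2^{n-2}$ terms.** That many terms suffice, and each is the unique maximum for some prior. As a consequence, every deterministic exact procedure using those operations needs $n-2$ comparisons in the worst case.

Thus the remark in [3] is correct for the formula, and yet the cost of evaluating it is $n$ up to logarithmic factors. The bound for the full table falls from $O(n^6)$ to $O(n^4\log^7 n)$. The exponent 7 is not claimed to be best, and all statements concern exact arithmetic.

Section 2 collects the known structure of the optimal strategy. In Section 3 the terms are counted. In Section 4 the optimal strategy for a given $q$ is computed by halving the time interval and using fast convolution away from the stopping boundary. That device is borrowed: Ahmad et al. [1] used it for American options, and it is folklore for counting lattice paths under a staircase.

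Combining Section 4 with [9] still costs about $n^2$ operations, because the comparisons form a chain of length $n$. For the same reason the batching of comparisons in [10] does not apply directly. Section 5 removes this obstacle. Each block of trials is searched under the guidance of a cheap local count, and the outcome is checked afterwards. Steering a parametric search by a count is familiar from slope selection [6]; the step added here is to use nested counts as guides that may be wrong, and to bound the work they waste. Applications are given in the final section.

## 2. The Array of Break-even Values.

**2.1.** Number the trials $0,\dots,n-1$, where $n\ge2$, and let a success on trial $t$ be worth $\alpha_t>0$. Put

$$\gamma_t=\alpha_t+\dots+\alpha_{n-1},\qquad \gamma_n=0,\qquad \rho_t=\gamma_{t+1}/\gamma_t .$$

Throughout, the weights are assumed *regular*, meaning that $\rho_t$ is non-increasing. Equal weights are regular, as are the weights $\beta^t$ with $0<\beta<1$.

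A *rule* is a non-randomized stopping time $\tau$, with $1\le\tau\le n$, for the results $X_0,X_1,\dots$ of the $X$ arm. Define

$$Q=\max_\tau\frac{E\sum_{t<\tau}\alpha_tX_t}{E\sum_{t<\tau}\alpha_t}. \tag{2.1}$$

By [3] for equal weights, and by [2] for regular weights, some optimal strategy never returns to $X$ after using $Y$, and $X$ is an optimal first choice exactly when $q\le Q$. We use these facts only to interpret the results.

There are finitely many rules. Each ratio in (2.1) is a quotient of affine functions of $\mu_1,\dots,\mu_n$, with denominator at least $\alpha_0$. Hence $Q$ is continuous in the moments.

By an *operation* we mean an addition, subtraction, multiplication, division or comparison of real numbers. The data are $\mu_1,\dots,\mu_n$ and the weights. Constants in $O$-bounds are absolute.

The prior is concentrated on $\{0,1\}$ exactly when $\mu_1=\mu_2$. In that case the first trial reveals $p$, and the best rule stops after a failure and goes on to the end after a success. Thus

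$$Q=\frac{\mu_1\gamma_0}{\mu_1\gamma_0+(1-\mu_1)\alpha_0}. \tag{2.2}$$

Every other prior will be called *proper*.

**2.2.** Let $F$ be proper. The *cell* $(t,j)$, where $0\le j\le t$, is the state after $t$ plays of $X$ with $j$ failures. The cells with a given $t$ form *row* $t$. Put

$$M(t,j)=\int p^{t-j}(1-p)^j\,dF>0,\qquad e(t,j)=M(t+1,j)-qM(t,j).$$

Both arrays satisfy Pascal's relation $g(t,j)=g(t+1,j)+g(t+1,j+1)$. Set $U(n,j)=0$, and for $t<n$ define

$$C(t,j)=\alpha_te(t,j)+U(t+1,j)+U(t+1,j+1),\qquad U(t,j)=\max\{0,C(t,j)\}. \tag{2.3}$$

By backward induction, $C(t,j)/M(t,j)$ is the largest conditional expectation of $\sum_{u=t}^{\tau-1}\alpha_u(X_u-q)$, given the cell, over stopping times with $t<\tau\le n$. As a function of $q$, $C(t,j)$ is therefore a maximum of finitely many affine functions of negative slope. It has a single zero $Q_{t,j}$, which is the value (2.1) for the a posteriori distribution and the remaining weights. In particular $Q_{0,0}=Q$.

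Every finite sequence of results has positive probability. Applying (2.3) at $q=Q$ therefore gives the following criterion.

**(2.4)** A rule attains the maximum in (2.1) if and only if, whenever it reaches a cell $(t,j)$ with $1\le t<n$, it continues if $Q_{t,j}>Q$ and stops if $Q_{t,j}<Q$.

The next lemma is known (see [3, Lemmas 4.3–4.6] and [2]). A proof is included for completeness.

**Lemma 2.1.** *If $F$ is proper and $0\le j\le t\le n-2$, then*

$$Q_{t+1,j+1}\le Q_{t,j}\le Q_{t+1,j}.$$

*Moreover $Q_{1,1}<Q$ unless $F$ is a point mass.*

**Proof.** For a proper prior $G$ with mean $\mu(G)$, let $G^s$ and $G^f$ be the distributions after a success and after a failure. Let $\gamma_tc_t(G)$ be the best expected gain over $Y$ from trial $t$ on, when $X$ is played at trial $t$ and then until a stopping time. Then $c_{n-1}(G)=\mu(G)-q$, and for $t<n-1$,

$$c_t(G)=(1-\rho_t)(\mu(G)-q)+\rho_tA_t(G),$$

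$$A_t(G)=\mu(G)\,c_{t+1}(G^s)^++(1-\mu(G))\,c_{t+1}(G^f)^+ .$$

Playing $X$ to the end shows that $c_t(G)\ge\mu(G)-q$. Hence also $A_t(G)\ge\mu(G)-q$.

In the identity $c_t-(\mu-q)=\rho_t\,[A_t-(\mu-q)]$, both factors on the right are non-negative. Since $\rho_t$ is non-increasing, backward induction gives $c_t\ge c_{t+1}$.

Next, $\mu(G^f)\le\mu(G)\le\mu(G^s)$ and $G^{sf}=G^{fs}$. So if $c_{t+1}(G^f)\le c_{t+1}(G)\le c_{t+1}(G^s)$ for all $G$, the same ordering holds for $A_t$, and then for $c_t$. It thus holds for all $t$. Therefore

$$c_{t+1}(G^f)\le c_t(G^f)\le c_t(G).$$

The last inequality is strict if $G$ is not a point mass, because then $\mu(G^f)<\mu(G)$, while $\rho_t<1$. This proves the left inequality of the lemma and its last assertion.

Finally, suppose $c_{t+1}(G^s)\le0$. Then $c_{t+1}(G^f)\le 0$, so $A_t(G)=0$. Hence $\mu(G)\le q$ and $c_t(G)\le0$. This proves the right inequality. ∎

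Let $b_t(q)$ be the number of $j$ with $Q_{t,j}>q$. By Lemma 2.1 each row is non-increasing in $j$, and

$$C(t,j)>0\iff j<b_t(q),\qquad\quad b_{t+1}(q)-b_t(q)\in\{0,1\}. \tag{2.5}$$

**2.3.** A *boundary* is a sequence $b=(b_0,\dots,b_{n-1})$ with $b_0=1$ and all increments in $\{0,1\}$. Its rule stops at the first cell $(t,j)$ with $j\ge b_t$, or at time $n$ if there is none. These are the rules $K$ of (1.1).

Different boundaries give different rules. Indeed, if two boundaries first differ in row $t$, both rules can reach the cell $(t,b_{t-1})$, and only one of them stops there.

Write $R_b$ for the ratio in (2.1) belonging to $b$. Let $\mathcal B$ be the set of the $2^{n-2}$ boundaries with $b_1=1$.

**Lemma 2.2.** *For every prior, $Q=\max_{b\in\mathcal B}R_b$. If $F$ is proper, then $b^*_t=\#\{j:Q_{t,j}\ge Q\}$ is a boundary with $R_{b^*}=Q$.*

**Proof.** The second assertion follows from Lemma 2.1 and (2.4). By Lemma 2.1, $b^*_1=1$ unless $F$ is a point mass, and for a point mass all rules have the same ratio. If $F$ is not proper, every $b\in\mathcal B$ gives (2.2). ∎

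## 3. The Number of Terms in the Maximum.

For $n=3$ and equal weights, Lemma 2.2 gives the two terms found in [3],

$$\frac{\mu_1+\mu_2+\mu_3}{1+\mu_1+\mu_2}\qquad\text{and}\qquad\frac{\mu_1+2\mu_2}{1+2\mu_1}.$$

We show that no term can be dropped for any $n$.

**Theorem 3.1.** *For any positive regular weights and any $b\in\mathcal B$, there is a prior with at most $2n$ atoms for which the rule of $b$ is the only rule attaining the maximum in (2.1).*

**Proof.** Extend $b$ to all $t\ge0$ by increments alternately $0$ and $1$, and put $a_t=t+1-b_t$. Then $a_1=b_1=1$, and both sequences tend to infinity by steps of $0$ or $1$.

Let $y_t=1-2^{1-t}$ for $t\ge1$. For integers $j,s\ge0$ define

- $\varphi(j)=y_t$, where $t\ge1$ is the first index with $b_t=j+1$;
- $\psi(s)=y_t$, where $t\ge1$ is the first index with $a_t=s+1$.

Both sequences start at $0$ and are strictly increasing. They are also strictly concave, since for $t<u<v$,

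$$y_u-y_t\ge2^{1-u}>y_v-y_u .$$

Consider a cell $(t,j)$ with $t\ge1$, and put $s=t-j$. If $j<b_t$ then $s\ge a_t$, and if $j\ge b_t$ then $s<a_t$. Consequently

$$\varphi(j)\le y_t<\psi(s)\quad\text{if } j<b_t,\qquad\quad \psi(s)\le y_t<\varphi(j)\quad\text{if } j\ge b_t. \tag{3.1}$$

For $0\le i<n$ put $d_i=\varphi(i+1)-\varphi(i)$ and $d_i'=\psi(i+1)-\psi(i)$. Given $0<\varepsilon<1$, place

$$\text{mass }\varepsilon^{\varphi(i)-id_i}\text{ at }p=1-\varepsilon^{d_i},\qquad\quad \text{mass }\varepsilon^{\psi(i)-id_i'}\text{ at }p=\varepsilon^{d'_i},$$

and normalize to obtain a proper prior $F_\varepsilon$.

Let $\varepsilon\to0$. The atoms of the first group tend to $1$, and those of the second to $0$. By strict concavity the exponents of the masses are positive, except that both vanish for $i=0$. Thus $F_\varepsilon$ tends to the prior with mass $\frac12$ at each of $0$ and $1$. By (2.2) and continuity,

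$$Q\to\gamma_0/(\gamma_0+\alpha_0)\in(0,1).$$

Concavity also gives $\varphi(i)+(j-i)d_i\ge\varphi(j)$, with equality for $i=j$. So for $t<n$, the contribution of the first group to $M(t,j)$ lies between two positive constant multiples of $\varepsilon^{\varphi(j)}$ when $\varepsilon$ is small. Likewise the contribution of the second group has exact order $\varepsilon^{\psi(t-j)}$.

By (3.1), for $1\le t<n$ the a posteriori distribution at $(t,j)$ tends to the unit mass at $1$ if $j<b_t$, and to the unit mass at $0$ otherwise. Accordingly $Q_{t,j}$ tends to $1$ or to $0$. For small $\varepsilon$ we therefore have $Q_{t,j}>Q$ when $j<b_t$, and $Q_{t,j}<Q$ when $j\ge b_t$. The criterion (2.4) completes the proof. ∎

**Corollary.** *Fix $n$ and the weights.*

*(i) If $Q$ agrees at almost every moment vector with some member of a finite list of rational functions, then the list contains all the $2^{n-2}$ distinct functions $R_b$, $b\in\mathcal B$.*

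*(ii) A deterministic procedure that computes $Q$ exactly for all priors, by the operations of Section 2.1, makes at least $n-2$ comparisons for some prior.*

**Proof.** The set of moment vectors is a convex body in $\mathbb R^n$, and so is the closure of its interior. By Theorem 3.1 and continuity, each $R_b$ is the strict maximum on a non-empty open set. Hence the $R_b$ are distinct. Each agrees with a member of the list on a set of positive measure, and therefore identically. This proves (i).

Now suppose a procedure never makes more than $c$ comparisons. Its runs fall into finitely many classes according to the outcomes of the comparisons. Within a class, every computed quantity is a fixed rational function of the moments.

Discard the null set on which two compared functions are equal without being identical. On the remaining inputs each comparison has at most two possible outcomes, so at most $2^c$ output functions occur. By (i), $c\ge n-2$. ∎

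## 4. The Case in Which $q$ Is Given.

In this section $F$ is proper, $q$ is fixed, and $b_t$ means $b_t(q)$.

Two sequences of length $m$ can be convolved in $O(m\log m\log\log m)$ ring operations [5]. Put $\lambda=\log n\log\log n$. For $m\le n$, a convolution of length $O(m)$ then costs $O(m\lambda)$. The sums $\gamma_t$ are computed once at the start.

A *block of length $m$ with base $T$*, where $1\le m\le T\le n-1$, consists of the rows $T-m,\dots,T-1$. For $T-m\le t\le T$, its *window* in row $t$ is the set of cells $(t,j)$ with

$$b_T-m-1\ \le\ j\ \le\ b_T+m-(T-t).$$

Only existing cells, those with $0\le j\le t$, are included.

The *input* of the block is $b_T$, together with $M$ and $U$ on the window in row $T$. The *output* is $b_{T-m},\dots,b_{T-1}$, together with $U$ on the window in row $T-m$. Both have size $O(m)$.

**Lemma 4.1.** *Consider a block of length $m$ with base $T$, and a sub-block of it of length $d$ with base $t$. Suppose that $b_t$ is known, and that $M$ and $U$ are known on the block's window in row $t$. These data contain the input of the sub-block. Given also the output of the sub-block, one can compute $M$ and $U$ on the block's window in row $t-d$ in $O(m\lambda)$ operations.*

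**Proof.** By (2.5), $b_T-(T-t)\le b_t\le b_T$. Also $d\le m-(T-t)$. Hence

$$b_t-d-1\ge b_T-m-1,\qquad b_t+d\le b_T+m-(T-t),$$

which is the first assertion.

Let $(t-d,j)$ lie in the block's window. Then so do $(t,j),\dots,(t,j+d)$, and Pascal's relation gives

$$M(t-d,j)=\sum_{i=0}^d\binom di M(t,j+i),\qquad M(t-d+1,j)=\sum_{i=0}^{d-1}\binom{d-1}i M(t,j+i). \tag{4.1}$$

These two quantities also determine $e(t-d,j)$. For $U$ there are three cases.

I: $j\ge b_t$. Since $b_{t-d}\le b_t$, we have $U(t-d,j)=0$.

II: $b_t-d\le j<b_t$. The value is part of the sub-block's output.

III: $j<b_t-d$. For $0\le i\le u<d$, (2.5) gives

$$j+i<b_t-(d-u)\le b_{t-d+u}.$$

Thus $U=C$ at every cell that can be reached from $(t-d,j)$ before row $t$. Iterating (2.3), and using Pascal's relation for $e$, we obtain

$$U(t-d,j)=(\gamma_{t-d}-\gamma_t)\,e(t-d,j)+\sum_{i=0}^d\binom di U(t,j+i). \tag{4.2}$$

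The binomial coefficients take $O(d)$ operations. Each sum in (4.1) and (4.2) is obtained for all the required $j$ by one convolution of length $O(m)$. ∎

**Lemma 4.2.** *The output of a block of length $m$ can be computed from its input in $O(m\lambda\log n)$ operations.*

**Proof.** Let $m=1$. The at most three required values of $U$ come directly from Pascal's relation and (2.3). By (2.5), $b_{T-1}=b_T$ if the cell $(T-1,b_T-1)$ exists and has $C>0$. Otherwise $b_{T-1}=\max(b_T-1,0)$.

For $m>1$, divide the block into sub-blocks of lengths $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Treat them recursively, the later rows first, and apply Lemma 4.1 after each. There are $O(\log n)$ levels of recursion, and each costs $O(m\lambda)$ in all. ∎

**Theorem 4.1.** *For a proper prior, positive regular weights and a given $q$, the numbers $b_0(q),\dots,b_{n-1}(q)$, which specify an optimal strategy, and the optimal expected winnings $q\gamma_0+U(0,0)$ can be computed in $O(n\log^2n\log\log n)$ operations. In particular, this many operations decide whether $q<Q$.*

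**Proof.** One convolution gives all the numbers

$$M(n,j)=j!\sum_{i=0}^j\frac{\mu_{n-i}}{i!}\cdot\frac{(-1)^{j-i}}{(j-i)!},\qquad \mu_0=1. \tag{4.3}$$

From them we get $M$ and $U$ on row $n-1$, and also $b_{n-1}$, in $O(n)$ operations.

Apply Lemma 4.2 to the block of length $n-1$ with base $n-1$. Its window in row $0$ contains $(0,0)$, because $0\le b_{n-1}\le n$. Finally, $q<Q$ exactly when $b_0(q)=1$. ∎

## 5. The Determination of $Q$.

**5.1.** We keep $F$ proper and now let $q$ vary. Call a non-empty interval $[x,y)$ *$t$-clean* if no $Q_{u,j}$ with $t\le u<n$ lies in $(x,y)$.

On a $t$-clean interval, $b_u(q)$ is constant for each $u\ge t$. By (2.3), $U$ on row $t$ and $C$ on row $t-1$ are then affine functions of $q$. We store such a function by its two coefficients.

In this sense a block with base $T$ has an *affine input* on any $T$-clean interval, and an *affine output* on any $(T-m)$-clean interval. Lemma 4.1 holds for affine data on a $(t-d)$-clean interval, since (4.2) can be applied to each coefficient separately.

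A *test* on $[x,y)$ is a subroutine that answers yes or no at any point of $(x,y)$. A subinterval $[x',y')$ *agrees* with the test if both of the following hold:

- $x'=x$, or the answer at $x'$ is yes;
- $y'=y$, or the answer at $y'$ is no.

Our aim is a $0$-clean interval that agrees with the test "is $q<Q$?". That test is too costly to apply once for every row. We shall instead search each sub-block with a cheaper test, and consult the costly one only at the end points that result. The cheaper test is chosen so that every disagreement halves a range of integers.

Fix, for all levels of the recursion,

$$L=\lceil2\log_2n\rceil,\qquad r=L^2 .$$

The procedure SEARCH receives a block of length $m$ with base $T$, a $T$-clean interval $I$, the affine input on $I$, and a test $\Pi$ on $I$.

*The case $m=1$.* Write $I=[x,y)$. By (2.5), the only cell of row $T-1$ whose break-even value can lie in $(x,y)$ is $(T-1,b_T-1)$. If this cell exists, compute the zero $z$ of the affine function that represents its $C$ on $I$.

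If $x<z<y$, then $z$ is the break-even value of the cell. Apply $\Pi$ at $z$, and keep $[z,y)$ on the answer yes and $[x,z)$ on the answer no. In all other cases keep $I$.

The interval kept is $(T-1)$-clean. Find $b_{T-1}$ at its left end point. Return the interval, with the affine output given by (2.3).

*The case $m>1$.* Divide the block into at most $r$ consecutive sub-blocks, each of length at most $\lceil m/r\rceil$. For $q\in I$ put

$$N(q)=\sum_{t=T-m}^{T-1}b_t(q).$$

This is the number of cells of the block whose break-even value exceeds $q$. It is non-increasing in $q$ and is less than $n^2\le2^L$. To evaluate it, substitute $q$ in the affine input and use Lemma 4.2.

Start with $J=I$, $t=T$, $\ell=0$ and $h=2^L-1$. While $t>T-m$, carry out the following *round*.

Write $J=[x,y)$ and $k=\lfloor(\ell+h)/2\rfloor$. Call SEARCH on the sub-block with base $t$, with the interval $J$ and the test "is $N(q)>k$?". Let $[x',y')$ be the interval returned. Apply $\Pi$ at those of $x',y'$ that lie in $(x,y)$, and take the first of the following alternatives that applies.

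(A) If $x'>x$ and $\Pi$ answers no at $x'$, replace $J$ by $[x,x')$ and $\ell$ by $k+1$. Discard the sub-block's output.

(B) If $y'<y$ and $\Pi$ answers yes at $y'$, replace $J$ by $[y',y)$ and $h$ by $k$. Discard the sub-block's output.

(C) Otherwise replace $J$ by $[x',y')$. Use the sub-block's output and Lemma 4.1 to compute the block's window in row $t-d$, where $d$ is the length of the sub-block. Replace $t$ by $t-d$.

When $t=T-m$, return $J$ and the affine output of the block.

Note that $\Pi$ is never passed to a recursive call.

**Lemma 5.1.** *SEARCH returns a $(T-m)$-clean subinterval of $I$ that agrees with $\Pi$, together with the affine output on it. Each end point of this subinterval is an end point of $I$ or the break-even value of a cell of the block. SEARCH makes at most $r+L$ direct recursive calls and applies $\Pi$ at most $2(r+L)$ times.*

**Proof.** We use induction on $m$. The case $m=1$ was verified in the description. For $m>1$, we claim that the following statements hold initially and after each round.

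1. $J$ is $t$-clean. The numbers $b_t,\dots,b_T$, and the affine data on the window in row $t$, are known on $J$.
2. $J$ agrees with $\Pi$, and its end points are of the stated kind.
3. $\ell\le N(q)\le h$ for all $q\in J$.

They plainly hold initially. By statement 1 and Lemma 4.1, the recursive call in a round receives a valid input, so the induction hypothesis applies to it.

In (A) and (B), $t$ is unchanged and $J$ shrinks, so statement 1 persists. In (C) it follows from the induction hypothesis and Lemma 4.1.

In each alternative, a new left end point has received the answer yes from $\Pi$, and a new right end point the answer no. Each new end point is a break-even value from the sub-block. This gives statement 2.

For statement 3, recall that $[x',y')$ agrees with the test "is $N(q)>k$?". In (A) this gives $N(x')>k$, so $N\ge k+1$ on $[x,x')$. In (B) it gives $N(y')\le k$, so $N\le k$ on $[y',y)$. In (C) the bounds are unchanged and the new interval lies in the old one. The claim is proved.

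It remains to count the rounds. When (A) or (B) occurs, a break-even value $z$ of the block lies in $(x,y)$. Then $N(x)>N(z)$, and statement 3 forces $\ell<h$. The round then halves $h-\ell+1$, whose initial value is $2^L$. So (A) and (B) together occur at most $L$ times.

Alternative (C) occurs once for each sub-block. Hence the procedure ends after at most $r+L$ rounds. Each round makes one recursive call and applies $\Pi$ at most twice. ∎

**Lemma 5.2.** *Apart from the applications of the test supplied to it, a call of SEARCH costs $O(n\log^7n)$ operations, including all its recursive calls and their tests.*

**Proof.** To each call of length $m>1$ we charge its own work and the evaluations of its function $N$. We also charge to it the bounded remaining work of its direct calls of length $1$.

By Lemma 5.1 it makes at most $r+L$ direct calls, and each of these asks for at most $2(r+L)$ values of $N$. It uses Lemma 4.1 at most $r$ times. By Lemmas 4.1 and 4.2, its charge is

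$$O(r^2m\lambda\log n).$$

A call at depth $i$ has length at most $\lceil n/r^i\rceil$. If that length exceeds $1$, then $r^i<n$. In that case the length is at most $2n/r^i$, and $i\le L$. The number of calls at such a depth is at most

$$(r+L)^i=r^i(1+1/L)^i\le3r^i .$$

Each depth is therefore charged $O(r^2n\lambda\log n)=O(n\log^6n\log\log n)$. The number of depths is $O(\log n/\log r)=O(\log n/\log\log n)$, and the bound follows. ∎

**5.2.** We can now evaluate the maximum.

**Theorem 5.1.** *For every prior $F$ and all positive regular weights $\alpha_0,\dots,\alpha_{n-1}$, the value $Q$ and a boundary attaining it can be computed exactly and deterministically from $\mu_1,\dots,\mu_n$ and the weights in $O(n\log^7n)$ operations. In particular this holds for the value $Q(n,F)$ of (1.1).*

**Proof.** If $\mu_1=\mu_2$, use (2.2) and any $b\in\mathcal B$.

Otherwise $F$ is proper. Then $0<Q<1$, because all the $e(t,j)$ are positive at $q=0$ and negative at $q=1$. Let $\Pi$ be the test "is $q<Q$?", carried out by Theorem 4.1.

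From (4.3), compute the values $Q_{n-1,j}=M(n,j)/M(n-1,j)$. They are monotone in $j$. Adjoin $0$ and $1$ to this list. A binary search with $\Pi$ finds consecutive distinct members $x,y$ with $x<Q\le y$.

The interval $[x,y)$ is $(n-1)$-clean. On it, $U(n-1,j)$ equals $\alpha_{n-1}e(n-1,j)$ for $j<b_{n-1}(x)$, and equals $0$ otherwise. This supplies the affine input of the block of length $n-1$ with base $n-1$. Apply SEARCH to that block with the test $\Pi$.

The interval $[x^*,y^*)$ returned agrees with $\Pi$, so $x^*<Q\le y^*$. It is $0$-clean, so $Q=Q_{0,0}$ does not lie in $(x^*,y^*)$. Therefore

$$Q=y^* .$$

On this interval $b_t(q)=\#\{j:Q_{t,j}\ge Q\}$. The computed values $b_t$ thus form the maximizing boundary $b^*$ of Lemma 2.2.

The test $\Pi$ is applied $O(\log^2n)$ times in all. Theorem 4.1 and Lemma 5.2 give the stated cost. ∎

The bound does not depend on doing arithmetic with very long numbers at unit cost.

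**Corollary.** *Suppose that $\mu_1,\dots,\mu_n$ are given as fractions with a common denominator $D<2^B$, and that the regular weights are positive integers less than $2^B$. Then $Q$, as an exact fraction, and a maximizing boundary can be computed in $nB(\log nB)^{O(1)}$ bit operations.*

**Proof.** The case (2.2) is immediate, so let $F$ be proper. Each $DM(t,j)$ is then an integer between $1$ and $D$. Since $\sum_j\binom njM(n,j)=1$, we have $D\ge2^n$, and so $n\le B$.

Every affine form of $U$ or $C$ that occurs is $A-qA'$, where $0\le A\le A'\le\gamma_0$ and $DA$, $DA'$ are integers. Indeed, $A$ and $A'$ are sums of terms $\alpha_uM(\cdot,\cdot)$. They equal $M(t,j)$ times the expected weighted numbers of successes and of plays from the cell onward.

Hence every tested point $q$ is a quotient of integers of $O(B)$ bits. In an evaluation at such a point, multiplication by $D$ and by the denominator of $q$ turns all values of $U$, $C$ and $e$ into integers of $O(B)$ bits. The binomial coefficients have at most $n\le B$ bits.

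A convolution of length $O(m)$ of such integers reduces, by packing the terms into long integers, to a bounded number of multiplications of integers of $O(mB)$ bits. Two $w$-bit integers can be multiplied in $O(w\log w\log\log w)$ bit operations [12]. So the convolution costs $mB(\log B)^{O(1)}$, and each remaining operation costs $B(\log B)^{O(1)}$.

The convolution (4.3) is handled in the same way after its two sequences are multiplied by $n!D$ and $n!$. The resulting integers have $O(B\log B)$ bits. Inserting these costs in the preceding counts proves the corollary. ∎

## 6. Some Applied Problems.

*Industrial inspection.* In the problem of [3, Section 5], each item in a lot of $n$ is defective with probability $p$, where $p$ has distribution $F$. Inspection costs $c$ per item, defectives found are replaced, and each defective accepted costs one unit. It is shown there that this is the bandit problem with equal weights and $q=c$, a defective counting as a success.

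For a proper prior, an optimal plan accepts the rest of the lot as soon as the number of good items among the $t$ inspected reaches $b_t(c)$. Given the moments, Theorem 4.1 produces the entire plan in $O(n\log^2n\log\log n)$ operations. Theorem 5.1 gives the exact largest cost at which it is optimal to begin inspecting. For a beta prior with parameters $a,a'$, the moments themselves take $O(n)$ operations, since $\mu_{i+1}=\mu_i(a+i)/(a+a'+i)$.

*Tables.* Take equal weights and a proper prior. The a posteriori distribution at $(t,j)$ has moments $M(t+i,j)/M(t,j)$, and the whole array $M$ takes $O(n^2)$ operations. There are $O(n^3)$ pairs consisting of a cell $(t,j)$ and a remaining horizon at most $n-t$. By Theorem 5.1, all their break-even values can be found exactly in $O(n^4\log^7n)$ operations.

*The discounted index.* For $0<\beta<1$, the Gittins index $\nu$ of the $X$ arm [7, 8] is the supremum of the ratio in (2.1), with $\alpha_t=\beta^t$, over all stopping times $\tau\ge1$. Replacing $\tau$ by $\min(\tau,n)$ lowers the numerator by at most $\beta^n/(1-\beta)$. It does not raise the denominator, which remains at least $1$. Hence

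$$Q\le\nu\le Q+\frac{\beta^n}{1-\beta}.$$

For $0<\varepsilon<1$, take

$$n=2+\left\lfloor\frac1{1-\beta}\log\frac1{\varepsilon(1-\beta)}\right\rfloor .$$

Then Theorem 5.1 determines $\nu$ to within $\varepsilon$ from the first $n$ moments in $O(n\log^7n)$ operations. This is nearly linear in $1/(1-\beta)$, whereas backward induction over the same truncated array is quadratic.
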